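# Stacked Gaussian Self-Attention: The Causal Mask as an Extra Score Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** One Gaussian attention head with concentrated rows has the same order of pooled risk under full and causal masks. Does this survive when heads are stacked? We show that it does not, and that the causal mask is the better one. Take $L$ layers on $n$ tokens, each reading its own Gaussian score coordinates and updating a common value channel. Yang's one-layer risk is of order $1/N_n$, where $N_n$ is a product over the singular values of the score matrix. With a residual connection, or with score strength of order $\sqrt{\log n}$, the full stack keeps this order at every depth. The causal stack has risk of order $1/(N_n\sqrt L)$ up to depths proportional to $\log n$, as if its score matrix had one more direction. We determine both orders uniformly in the spectrum, for all strengths from the freezing scale to hardmax.

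For pure hardmax stacks we find the exact limits. In rank one the risks are $1-2^{-L}$ and $1-4^{-L}\binom{2L+1}{L}$. Rank two is critical under the causal mask. The backward paths of two outputs merge before reaching the first token with limiting probability $1$ in rank one, $\theta/(1+\theta)$ in rank two, and $0$ in every higher rank, where $\theta$ is an explicit integral.

## 1 Introduction

Pick two outputs of a deep attention network and follow each backward, drawing at every layer a key from the weights of the current row. We call the two paths *lineages*. If the input values are independent noise, the variance of the pooled output is the probability that the lineages end at the same token. Yang [1] determined this probability for one Gaussian head. Once rows concentrate on a few keys, its order depends on the spectrum of the score matrix and not on the mask.

We ask whether depth separates the masks. One might expect the causal mask to lose, since it pushes all lineages toward the same early positions. However, the number of keys that attract attention in a prefix of length $m$ is only a power of $\log m$, so moving to a shorter prefix costs little. Meanwhile the two lineages drift to prefixes of very different lengths, whose attractive keys are mostly different. The second effect dominates until the lineages are about to reach the first token.

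**Organization.** This section gives the order of the risk. Section 2 gives exact limits for hardmax, Section 3 describes the mechanism, and Section 4 covers earlier work and limitations. The appendices contain the proofs.

**Model.** We stack the marked head of [1]. Token $i\le n$ has score blocks $G_i^1,\dots,G_i^L\sim\mathcal N(0,I_d)$ and a centered mark $Z_i$ of unit variance, all independent. The dimension $d$ is fixed. In layer $\ell$, query $i$ gives key $j$ the score $H_n(G_j^\ell)^\top B_nG_i^\ell$, where $B_n$ has singular values $1=\sigma_1\ge\dots\ge\sigma_d\ge0$. Let $W^\ell$ be the softmax matrix, taken over all $j$ (full) or over $j\le i$ (causal). The value $H_n=\infty$ means hardmax. For $\alpha\in[1/2,1]$, set

$$Y^0=Z,\qquad Y^\ell=\widetilde W^\ell Y^{\ell-1},\qquad \widetilde W^\ell=(1-\alpha)I+\alpha W^\ell .$$

Pure attention is $\alpha=1$, and $\alpha=1/2$ is the residual rule used in attention rollout [2]. The pooled risk is

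$$R_n(L)=\mathbb E\Big(\frac1n\sum_iY_i^L\Big)^2 ,$$

with superscript $\mathrm f$ or $\mathrm c$ for the mask. The lineages $(I_\ell,J_\ell)$ form a Markov chain. It starts from two independent uniform indices and moves from $(i,j)$ to $(a,b)$ with probability $\mathbb E[\widetilde W_{ia}\widetilde W_{jb}]$. Expanding the square gives

$$R_n(L)=\mathbb P\{I_L=J_L\}.$$

With $G\sim\mathcal N(0,I_d)$, put

$$a_n=\sqrt{2\log n},\qquad N_n=\prod_{k=2}^d(1+a_n\sigma_k),\qquad \Delta_n=1-\alpha+\mathbb E\min\Big\{1,\frac{a_n}{H_n\|B_nG\|}\Big\}.$$

Up to constants, $\Delta_n$ is the probability that two lineages at the same token separate in one step. We write $x\asymp y$ when $x/y$ lies between two positive constants, and we use $1/0=\infty$.

**Theorem 1 (The pooled risk of a stack).**

1. *Fix $h>0$ and $0<\eta<1$. For all large $n$ and all $H_n\in[ha_n,\infty]$,*
$$R_n^{\mathrm f}(L)\asymp\min\Big\{1,\frac{\min(L,1/\Delta_n)}{N_n}\Big\}\qquad(L\ge1),$$
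$$R_n^{\mathrm c}(L)\asymp\min\Big\{1,\frac{\min(L,1/\Delta_n)}{N_n\sqrt L}\Big\}\qquad\Big(1\le L\le\frac{1-\eta}{\alpha}\log n\Big).$$
*The constants depend only on $d,h,\eta$.*

2. *Suppose that $H_n\to\infty$ and $H_n=o(a_n)$, and put $T_n=\log n/H_n^2$. If $L\ge1$ and $\alpha L/\log n\to t\in[0,1)$, then*
$$\frac{\log(N_nR_n^{\mathrm f}(L))}{T_n}\to-2,\qquad \frac{\log(N_n\sqrt L\,R_n^{\mathrm c}(L))}{T_n}\to-2(1-t).$$

At $L=\alpha=1$ these are the expectation estimates of [1, Theorem 10], which we use as an input. Part 1 has three consequences within its range of depths.

- If $\alpha<1$ is fixed or $H_n=O(a_n)$, then $\Delta_n\asymp1$, and the risks are of order $1/N_n$ and $1/(N_n\sqrt L)$. The mask acts like an additional singular value $\sqrt L/a_n$. At depth proportional to $\log n$ it is worth one full unit of rank.
- In the same regime, a causal stack of rank-one heads removes the value noise whenever $L\to\infty$. Neither a single head nor a full stack does so.
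- For hardmax without a residual connection, the orders are $\min\{1,L/N_n\}$ and $\min\{1,\sqrt L/N_n\}$.

Part 2 shows how the advantage is lost below the freezing scale $a_n$. For fixed $t\in(0,1)$, the causal stack is better if $T_n=o(\log\log n)$ and worse if $T_n/\log\log n\to\infty$.

## 2 When every layer selects a single key

In this section $H_n=\infty$, $\alpha=1$, and $B_n=B$ is fixed with rank $r$. Lineages that meet now stay together, so $R_n$ is the distribution function of their merging depth.

**Theorem 2 (Rank one).** *Let $r=1$ and $0<\eta<1$. For some $c>0$, uniformly in $1\le L\le(1-\eta)\log n$,*

$$R_n^{\mathrm f}(L)=1-2^{-L}+O(n^{-c}),\qquad R_n^{\mathrm c}(L)=1-\frac1{4^L}\binom{2L+1}{L}+O(n^{-c}).$$

Yang's constants $1/2$ and $1/4$ thus begin the sequences $1/2,3/4,7/8,\dots$ and $1/4,3/8,29/64,\dots$. The causal probability of not having merged is asymptotic to $2/\sqrt{\pi L}$. The mask turns exponential collapse into a power law.

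For higher rank we use the prefix kernel of [1]. With $Z$ standard normal and $\Phi$ its distribution function, it is

$$K_s(q)=\mathbb E\,\frac1{\Phi(Z)+e^{s^2/2-sZ}\{\Phi(s-Z)+q^{-1}-1\}},\qquad s\ge0,\ 0<q\le1 .$$

Let $p_B$ be the density of $BG/\|BG\|$ with respect to surface measure on the unit sphere of $\operatorname{im}B$. Define

$$\omega=\int p_B^2,\qquad \kappa_r(q)=\int_{\mathbb R^{r-1}}K_{\|s\|}(q)\,ds,\qquad \bar\kappa_r=\int_0^1\kappa_r(q)\frac{dq}q,\qquad \theta=\frac{\sqrt\pi\,\omega\bar\kappa_r}{2^{(r-1)/2}} .$$

These quantities are positive and finite (Appendix D.2). Let $\zeta_1,\zeta_2,\dots$ be independent with the arcsine density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$.

**Theorem 3 (Limiting risk curves).** *Let $r\ge2$. Under full attention, for every $t>0$,*

$$R_n^{\mathrm f}(\lfloor ta_n^{r-1}\rfloor)\to1-e^{-\omega\kappa_r(1)t}.$$

*Under the causal mask, put $L=\lfloor t\log n\rfloor$.*

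1. *If $r=2$ and $0<t<1$, then*
$$R_n^{\mathrm c}(L)\to F(t)=\sum_{k\ge1}(-1)^{k-1}\theta^k\,\mathbb P\{\zeta_1\cdots\zeta_k\ge1-t\},\qquad F(1-)=\frac\theta{1+\theta}.$$

2. *If $r\ge3$ and $0<t<1$, then*
$$(\log n)^{(r-2)/2}R_n^{\mathrm c}(L)\to\frac\theta\pi\int_0^t\frac{du}{u^{1/2}(1-u)^{(r-1)/2}} .$$

3. *If $t>1$, then $R_n^{\mathrm c}(L)\to1$.*

The table gives the order of the depth at which the risk reaches a fixed level in $(0,1)$. The causal mask delays collapse in rank two and hastens it from rank four on.

| Rank | Full | Causal |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $\sqrt{\log n}$ | $\log n$ |
| $3$ | $\log n$ | $\log n$ |
| $r\ge4$ | $(\log n)^{(r-1)/2}$ | $\log n$ |

In rank two the causal curve rises to $\theta/(1+\theta)$ and then jumps to one. The jump is the probability that nothing but the first token joins the lineages.

**Theorem 4 (The critical rank).** *Under the causal mask, the probability that the two lineages first meet at a token other than token $1$ converges to*

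$$1\quad(r=1),\qquad \frac\theta{1+\theta}\quad(r=2),\qquad 0\quad(r\ge3).$$

## 3 Why the mask enters at depth

This section is an informal guide to the proofs.

**The gap between two lineages.** A causal row selects a nearly uniform position in its prefix. Each attention step therefore subtracts a standard exponential variable from the logarithm of the position. The drift is the same for both lineages, so the gap $|\log(I_\ell/J_\ell)|$ moves like a reflected symmetric random walk. It is bounded at depth $\ell$ with probability of order $\ell^{-1/2}$.

From a bounded gap, the lineages merge with probability of order $1/N_n$. They then stay together for about $1/\Delta_n$ layers. Summing over the last $\min(L,1/\Delta_n)$ layers gives the order in Theorem 1.

**An exact renewal structure.** Rows that share keys are dependent, but exchangeability reduces this dependence to one number, their overlap. If both lineages land in the shorter prefix without merging, their new gap is standard exponential. The gap has the same law just after a separation, and at the start. This gives exact convolution equations.

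**The critical rank.** For pure hardmax, the prefixes at depth $u\log n$ have length about $n^{1-u}$. In rank two, lineages started afresh at time $v$ therefore have free merging rate $\theta/(\pi\sqrt{(u-v)(1-u)})$. Its integral over $v<u<1$ equals $\theta$ for every $v$. The total merging probability $p$ then satisfies $p=\theta-\theta p$.

## 4 Related work and scope

The closest work is Yang [1]. From it we take the marked head, the interpretation of the risk as a collision probability, and the one-layer estimates listed in Appendix A. Its kernel $K_s(q)$ extends the concurrence probability of Dombry, Ribatet and Stoev [3]. All theorems in [1] concern one layer.

Dong, Cordonnier and Loukas [4] proved rank collapse for pure attention, and Wu et al. [5] studied how the mask affects bounds on its rate. Causal rollout converges to the first token at fixed length and infinite depth [6]. Herasimchyk et al. [7] characterize when this persists with residual connections. Both results assume bounded scores. Biccari, Huang and Zuazua [8] study the contraction of rollout through its Dobrushin coefficient.

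Chowdhury [9] computes the rollout profile of uniform causal attention. After pooling, it is $\log^L(1/x)/L!$ at relative position $x$. Its square integrates to $\binom{2L}{L}$, so the mean profile suggests that the causal mask is exponentially worse. Our results concern the second moment of a random rollout with concentrated rows, for which the comparison is reversed.

The full hardmax stack resembles an exchangeable population model of Cannings [10]. The causal stack is closer to a one-dimensional stepping stone model, where Durrett and Restrepo [11] showed that lineages merge at a rate given by Brownian local time. Sticky two-point motions also arise from products of random stochastic matrices [12]. These mechanisms are known. So is the logarithmic time that one lineage needs to reach token 1, which is the record argument for random recursive trees [13]. Our contribution is to identify logarithmic position as the spatial coordinate, and to derive the uniform risk law, the exact curves and the critical rank.

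**Scope.** Each layer reads independent score coordinates, and the values do not feed back into the scores. The risk statements concern expectations. The asymptotic parameter is $\log n$, and we make no claim about trained models or practical context lengths.

## References

[1] N. Yang. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

[2] S. Abnar and W. Zuidema. Quantifying attention flow in transformers. ACL, 2020.

[3] C. Dombry, M. Ribatet and S. Stoev. Probabilities of concurrent extremes. *J. Amer. Statist. Assoc.* 113, 2018.

[4] Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021.

[5] X. Wu, A. Ajorlou, Y. Wang, S. Jegelka and A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. NeurIPS, 2024.

[6] X. Wu, Y. Wang, S. Jegelka and A. Jadbabaie. On the emergence of position bias in transformers. ICML, 2025.

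[7] H. Herasimchyk, R. Labryga, T. Prusina and S. Laue. A structural theory of position bias in transformers. arXiv:2602.16837, 2026.

[8] U. Biccari, Q. Huang and E. Zuazua. Interior interpretability with attention rollout: contraction and propagation profiles in Transformers. arXiv:2607.22367, 2026.

[9] B. D. Chowdhury. Lost in the middle at birth: an exact theory of transformer position bias. arXiv:2603.10123, 2026.

[10] C. Cannings. The latent roots of certain Markov chains arising in genetics: a new approach, I. Haploid models. *Adv. Appl. Probab.* 6, 1974.

[11] R. Durrett and M. Restrepo. One-dimensional stepping stone models, sardine genetics and Brownian local time. *Ann. Appl. Probab.* 18, 2008.

[12] Y. Le Jan and S. Lemaire. Products of Beta matrices and sticky flows. *Probab. Theory Related Fields* 130, 2004.

[13] L. Devroye. Applications of the theory of records in the study of random trees. *Acta Informatica* 26, 1988.

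## Appendix A. Estimates for one layer

Throughout the appendices, $\lambda=\log n$, $[i]=\{1,\dots,i\}$ and $\beta=1-(1-\alpha)^2\in[3/4,1]$. The positive constants $c,C$ may change from line to line.

Let $X_1,X_2,\dots,G,G'$ be independent $\mathcal N(0,I_d)$ vectors. Write $w^i(G)$ for the attention vector of query $G$ on keys $X_1,\dots,X_i$, with score matrix $H_nB_n$, padded with zeros. We call these rows *decoupled*. For $i\le j$, set

$$\rho_i=\mathbb E\|w^i(G)\|^2,\qquad \chi_{ij}=\mathbb E\langle w^i(G),w^j(G')\rangle,\qquad \chi_i=\chi_{ii},$$

$$\delta_i=\beta-\alpha^2\rho_i=2\alpha(1-\alpha)+\alpha^2(1-\rho_i).$$

We use four results from [1].

**(Y1)** [Appendix F.1] Take one or two self-attention rows whose key lists have length at least $m$. The expected weight that they put on their query tokens is $O(m^{-c})$, uniformly in the score matrix and including hardmax.

**(Y2)** [Theorem 10] Theorem 1 holds for full attention with $L=\alpha=1$.

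**(Y3)** [Appendix F.1] Let $w$ be the softmax of $sS_1,\dots,sS_m$, where the $S_a$ are independent standard normal variables. Then $\mathbb E\sum_aw_aS_a=s(1-\mathbb E\|w\|^2)$. For large $m$ and $0\le s\le a_m/2$, we have $\mathbb E\|w\|^2\le1/2$.

**(Y4)** [Appendices F.2 and F.8] Take decoupled hardmax rows of lengths $i\le j$, and condition on unit score directions with inner product $\varrho$. Their expected overlap is at most $i^{-(1-|\varrho|)/(1+|\varrho|)}$. Now let $j\to\infty$ and $i/j\to q\in(0,1]$. The expected overlap tends to $K_s(q)$ if $\varrho\to1$ and $a_j\sqrt{1-\varrho^2}\to s<\infty$. It tends to zero if $\varrho\to-1$.

Replacing the keys at the query positions by fresh copies turns self-attention rows into decoupled rows. The fresh keys carry expected weight at most $2/m$. By (Y1), the replacement therefore changes each row by $O(m^{-c})$ in expected $\ell^1$ distance.

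**Lemma 5 (Nested prefixes).** *For $i\le j$, we have $\chi_i\le\rho_i$ and*

$$\frac ij\,\chi_j\le\chi_{ij}\le\min\Big\{\frac ij,\ \sqrt{\frac ij\,\chi_i\chi_j}\Big\}.$$

*Proof.* Let $\bar w^i$ be the mean of $w^i(G)$ given the keys. Then $\chi_{ij}=\sum_{a\le i}\mathbb E[\bar w^i_a\bar w^j_a]$, and Jensen's inequality gives $\chi_i\le\rho_i$. By exchangeability, $\mathbb E\bar w_a^j=1/j$ and $\mathbb E(\bar w_a^j)^2=\chi_j/j$.

Adding keys lowers the weight of each old key, so $\bar w_a^j\le\bar w_a^i\le1$ for $a\le i$. This gives the lower bound and the bound $i/j$. The remaining bound is the Cauchy–Schwarz inequality. ∎

**Lemma 6 (Long prefixes).** *Fix $0<\gamma<1$. Uniformly for $n^\gamma\le i\le n$, we have $\delta_i\asymp\Delta_n$. Under the hypotheses of parts 1 and 2 of Theorem 1, respectively,*

$$\chi_i\asymp1/N_n,\qquad \log(N_n\chi_i)=-(2+o(1))H_n^{-2}\log i .$$

*Proof.* The mean $\mathbb E\sum_aw_aS_a$ in (Y3) is nondecreasing in $s$, since its derivative is an expected variance. It is at most $\mathbb E\max_aS_a\le a_i$, and at $s=a_i/2$ it is at least $a_i/4$. Hence

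$$\tfrac14\min\{1,a_i/s\}\le1-\mathbb E\|w\|^2\le\min\{1,a_i/s\}.$$

Integrating over $s=H_n\|B_nG\|$ and using $a_i\asymp a_n$ gives the first claim.

By decoupling, the risk of one full layer on $i$ tokens is $\chi_i+O(i^{-c})$. Replacing $a_n$ by $a_i$ changes $N_n$ by a bounded factor, so (Y2) gives the other claims. For uniformity in the last one, take any sequence $i_n$ in the stated range and apply (Y2) along subsequences on which $i_n$ strictly increases. The error $O(i^{-c})$ is negligible because the main terms are $n^{-o(1)}$. ∎

## Appendix B. Two causal lineages in logarithmic position

### B.1 A chain on real positions

Let $x_0,y_0$ be independent and uniform on $(0,n]$. Given a state $(x,y)$, put $i=\lceil x\wedge y\rceil$, $j=\lceil x\vee y\rceil$ and

$$k(x,y)=\begin{cases}(j/i)\chi_{ij},&x\ne y,\\ \rho_i,&x=y.\end{cases}$$

Lemma 5 shows that $k\le1$. One step of the chain has two stages.

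1. Independently, each coordinate is *active* with probability $\alpha$. Active coordinates are multiplied by independent uniform variables on $(0,1)$.
2. If both were active and both results are at most $x\wedge y$, then with probability $k(x,y)$ the second result is replaced by the first.

When the second stage applies, the two results are independent and uniform on $(0,x\wedge y]$. The replacement therefore preserves both marginals. Thus $\log(n/x_\ell)$ is a sum of $\ell+1$ independent variables with exponential tails and total mean $1+\alpha\ell$. Bernstein's inequality gives

$$\mathbb P\{|\log x_\ell-(\lambda-\alpha\ell)|>u\}\le Ce^{-cu^2/\lambda}\qquad(\ell\le2\lambda,\ 0\le u\le\lambda),\tag{1}$$

and the same holds for $y_\ell$. Define the gap $D_\ell=|\log(x_\ell/y_\ell)|$.

**Lemma 7 (Coupling).** *Fix $\gamma,\eta>0$, and let $\alpha L\le(1-\gamma-\eta)\lambda$. The chain can be coupled with the causal lineages so that, with probability $1-O(n^{-c})$, for all $\ell\le L$,*

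$$x_\ell\wedge y_\ell\ge n^\gamma,\qquad (I_\ell,J_\ell)=(\lceil x_\ell\rceil,\lceil y_\ell\rceil),\qquad I_\ell=J_\ell\iff D_\ell=0 .$$

*Proof.* Both coordinates are nonincreasing, so the first property follows from (1).

For $i<j$, sample a pair $(a,b)$ from the decoupled rows $w^i(G)$ and $w^j(G')$. Its law is invariant under simultaneous permutations of $[i]$, and $b$ is uniform on $[j]$. Hence each pair with $b>i$ has probability $1/(ij)$. Inside $[i]^2$, mass $\chi_{ij}$ is spread uniformly on the diagonal and mass $i/j-\chi_{ij}$ uniformly off it. The law is therefore within total variation distance $1/i$ of

$$\mathrm{Unif}([i]\times[j])+\chi_{ij}\big(\mathrm{Unif}\{(a,a):a\le i\}-\mathrm{Unif}([i]^2)\big).$$

For two samples from a single row, the same holds with $j=i$ and $\rho_i$ in place of $\chi_{ij}$.

The displayed measure is exactly the law of the rounded result of a step from $(i,j)$ with both coordinates active. Starting instead from $(x,y)$, with the same ceilings and the same $k$, changes this law by $O(1/i)$. If only one coordinate is active, its new index is within $O(i^{-c})$ of uniform in both chains. Including the decoupling error, we can thus couple the next rounded states with failure probability $O(n^{-c})$, provided the three properties hold at the current step.

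From such a state, the probability of producing two distinct coordinates with the same ceiling is $O(n^{-\gamma})$. At time zero it is $1/n$. A union bound over at most $2\lambda$ steps finishes the proof. ∎

### B.2 The gap

Let $\nu$ be the standard exponential law and $\mathbf e_0$ the point mass at zero. Let $\xi$ be zero with probability $1-\beta$ and otherwise have the Laplace density $e^{-|u|}/2$. Write $P(D,\cdot)$ for the law of $|D+\xi|$.

A difference of two independent standard exponentials is Laplace, and so is one exponential with a random sign. The first stage therefore moves the gap by $P$. The second stage applies with probability $\alpha^2e^{-D}$, and on that event the proposed gap has law $\nu$. Hence the next gap has law

$$P(D,\cdot)+m(x,y)(\mathbf e_0-\nu),\qquad m(x,y)=\alpha^2e^{-D}k(x,y).\tag{2}$$

Also $D_0\sim\nu$.

Let $\psi_\ell$ be the density of $\nu P^\ell$. This is the law of the absolute value of a Laplace variable plus $\ell$ independent copies of $\xi$. Fourier inversion, with frequency $\tan v$, gives

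$$\psi_\ell(D)=\frac2\pi\int_0^{\pi/2}\cos(D\tan v)\,(1-\beta\sin^2v)^\ell\,dv .\tag{3}$$

Scaling $v$ by $\sqrt\ell$ shows that, uniformly in $\beta\in[3/4,1]$,

$$\psi_\ell\le\frac C{\sqrt{\ell+1}},\qquad \sqrt{\pi\beta\ell}\,\psi_\ell\to1\ \text{ locally uniformly},\qquad \int_0^1\psi_\ell\ge\frac c{\sqrt{\ell+1}}.\tag{4}$$

For bounded $\ell$, the last inequality follows from positivity and continuity in $\beta$.

### B.3 Comparison with a homogeneous chain

Call a function $\mu$ on $[0,\infty)$ *admissible* if it is nonincreasing and $0\le\mu(D)\le\beta e^{-D}$. Set

$$P_\mu(D,\cdot)=P(D,\cdot)+\mu(D)(\mathbf e_0-\nu).$$

The continuous part of $P(D,\cdot)$ has density $\frac\beta2(e^{-|D-z|}+e^{-D-z})\ge\beta e^{-D-z}$, so $P_\mu$ is a Markov kernel. Moreover,

$$P_\mu(D,[0,z])=\mathbb P\{|D+\xi|\le z\}+\mu(D)e^{-z}$$

is nonincreasing in $D$, because $\xi$ is symmetric and unimodal. Thus $P_\mu$ preserves nonincreasing functions.

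For $z\ge0$, let $V_s=P_\mu^s\mathbf 1_{[0,z]}$. Telescoping $\mathbb EV_{L-\ell}(D_\ell)$ with (2) gives

$$\mathbb P\{D_L\le z\}-\nu V_L=\sum_{\ell<L}\big(V_{L-1-\ell}(0)-\nu V_{L-1-\ell}\big)\,\mathbb E[m(x_\ell,y_\ell)-\mu(D_\ell)].\tag{5}$$

Each coefficient in parentheses lies in $[0,1]$. An upper or lower bound on $m$ therefore gives a bound in the same direction on the risk.

**The first merger.** Start the chain $P_\mu$ from $\nu$, let $\tau$ be its hitting time of zero, and put $f_\ell=\mathbb P\{\tau=\ell\}$. Let $g_\ell$ be its density at time $\ell$ on the event $\{\tau>\ell\}$. Then $g_{\ell+1}=g_\ell P-f_{\ell+1}\psi_0$, so

$$0\le g_\ell=\psi_\ell-\sum_{s=1}^\ell f_s\psi_{\ell-s}\le\psi_\ell .\tag{6}$$

Put $\phi_\ell=\int\psi_{\ell-1}\mu$ and $S_\ell=\mathbb P\{\tau>\ell\}$. Since $f_{\ell+1}=\int g_\ell\mu$, we obtain

$$f_\ell=\phi_\ell-\sum_{s=1}^{\ell-1}f_s\phi_{\ell-s},\qquad \sum_{\ell\ge0}S_\ell z^\ell=\frac1{(1-z)\big(1+\sum_{\ell\ge1}\phi_\ell z^\ell\big)}\quad(0\le z<1).\tag{7}$$

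## Appendix C. The order of the pooled risk

**Lemma 8 (The homogeneous chain).** *Let $\mu$ be admissible, and put $\delta=\beta-\mu(0)$. Suppose that for some $0<\varepsilon\le1$,*

$$\tfrac14\varepsilon e^{-D}\le\mu(D)\le\varepsilon e^{-D/2}\qquad(D>0).$$

*Then, with absolute constants, for all $L\ge1$,*

$$b_L:=\nu P_\mu^L(\{0\})\asymp\min\Big\{1,\frac{\varepsilon\min(L,1/\delta)}{\sqrt L}\Big\}.$$

*Proof.* **Survival before the first merger.** By (4), $\phi_\ell\asymp\varepsilon/\sqrt\ell$. At $z=1-1/v$ with $v\ge2$, the generating function in (7) is therefore of order $v/(1+\varepsilon\sqrt v)$. Since $S_\ell$ is nonincreasing, the choice $v=\ell+1$ gives $S_\ell\le C/(1+\varepsilon\sqrt\ell)$. Summing gives $\sum_{s<\ell}S_s\le C\ell/(1+\varepsilon\sqrt\ell)$. The choice $v=M\ell$ now yields

$$\frac{c\sqrt M\,\ell}{1+\varepsilon\sqrt\ell}\le\sum_{s<\ell}S_s+M\ell S_\ell .$$

Taking $M$ to be a large constant proves

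$$S_\ell\asymp\frac1{1+\varepsilon\sqrt\ell}.\tag{8}$$

By (7), $f_\ell\le\phi_\ell$, so the convolution there is at most $C\varepsilon^2$. Hence there is a constant $c_1>0$ such that

$$f_\ell\asymp\varepsilon/\sqrt\ell\qquad\text{whenever }\varepsilon\sqrt\ell\le c_1.\tag{9}$$

**Returns to zero.** Put $u_\ell=P_\mu^\ell(0,\{0\})$ and $U_L=\sum_{s<L}u_s$. The function $P_\mu^\ell(\cdot,\{0\})$ is largest at zero. It follows that $u_\ell$ is nonincreasing and $b_L\le u_L$.

From zero, the chain stays with probability $1-\delta$ and otherwise restarts from $\nu$. Decomposing at the first and at the last visit to zero gives

$$b_L=\sum_{s=1}^Lf_su_{L-s},\qquad 1=u_\ell+\delta\sum_{s<\ell}u_sS_{\ell-1-s}.\tag{10}$$

In particular, $\delta U_LS_L\le1$.

**The case $\varepsilon\sqrt L\le c_1$.** Here $S_L\asymp1$. Since also $(1-\delta)^s\le u_s\le1$, we have $U_L\asymp\min(L,1/\delta)$. By (9) and (10), $b_L\ge c\varepsilon U_L/\sqrt L$.

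For the upper bound, the terms of $b_L$ with $s>L/2$ total at most $C\varepsilon U_L/\sqrt L$. In the other terms, monotonicity gives $u_{L-s}\le2U_L/L$, while $\sum_{s\le L}f_s\le C\varepsilon\sqrt L$. Thus $b_L\asymp\varepsilon U_L/\sqrt L$, as required.

**The case $\varepsilon\sqrt L>c_1$.** The claimed order is now $\min\{1,\varepsilon/(\delta\sqrt L)\}$. We first note that $1-S_L\ge c$. If $\varepsilon\le c_1$, this follows by summing (9) over $\ell\le c_1^2/\varepsilon^2$. Otherwise $f_1=\phi_1\ge c$. Since $(1-S_L)u_L\le b_L\le u_L$, it suffices to estimate $u_L$.

The upper bound is $u_L\le U_L/L\le1/(\delta LS_L)\le C\varepsilon/(\delta\sqrt L)$.

For the lower bound, use the second identity in (10) with $\ell=ML$. The terms with $s<L$ total at most

$$\delta U_LS_{(M-1)L}\le S_{(M-1)L}/S_L .$$

By (8), this is at most $1/2$ for a large constant integer $M$. The remaining terms give

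$$\frac12\le u_L\Big(1+\delta\sum_{s<ML}S_s\Big)\le u_L\big(1+C\delta\sqrt L/\varepsilon\big).\qquad∎$$

### Proof of Theorem 1

**Causal attention at and above the freezing scale.** Take $\gamma,\eta,L$ as in Lemma 7. Over $n^\gamma\le i\le n$, let $\varepsilon_-,\varepsilon_+$ be the minimum and maximum of $\chi_i$, and let $\rho_-,\rho_+$ be those of $\rho_i$. Set $\mu_\pm(0)=\alpha^2\rho_\pm$ and, for $D>0$,

$$\mu_-(D)=\alpha^2\varepsilon_-e^{-D},\qquad \mu_+(D)=\alpha^2\min\{e^{-D},\varepsilon_+e^{-D/2}\}.$$

Both functions are admissible, since $\varepsilon_\pm\le\rho_\pm$ and $\alpha^2\le\beta$. They satisfy the hypothesis of Lemma 8 with $\varepsilon=\varepsilon_\pm$.

If $x\wedge y\ge n^\gamma$, then $j/i\le e^D(1+n^{-\gamma})$. Lemma 5 therefore gives

$$\mu_-(D)\le m(x,y)\le\mu_+(D)+n^{-\gamma}.$$

By (5) with $z=0$ and Lemma 7,

$$\nu P_{\mu_-}^L(\{0\})-O(n^{-c})\le R_n^{\mathrm c}(L)\le\nu P_{\mu_+}^L(\{0\})+O(n^{-c}).\tag{11}$$

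In part 1, Lemma 6 gives $\varepsilon_\pm\asymp1/N_n$ and $\beta-\mu_\pm(0)\asymp\Delta_n$. Apply Lemma 8, taking both parameters of Lemma 7 equal to half the $\eta$ of the theorem. The main term is at least $c/(N_n\sqrt L)$, so it absorbs the errors in (11).

**Causal attention below the freezing scale.** Here $\Delta_n\asymp1$. Fix a small $\eta>0$ and put $\gamma=1-t-2\eta$. Then (11) and Lemmas 6 and 8 give

$$R_n^{\mathrm c}(L)\le\frac{e^{-(2\gamma+o(1))T_n}}{N_n\sqrt L}+O(n^{-c}).$$

For the lower bound, use (5) with $\mu=0$ and $z=1$. Together with (4), it gives $\mathbb P\{D_{L-1}\le1\}\ge c/\sqrt L$. On this event, Lemma 5 shows that the next gap is zero with probability at least $\chi_j/(4e)$. By (1), both positions at time $L-1$ lie in $[n^\gamma,n^{1-t+\eta}]$, except with polynomially small probability. Hence

$$R_n^{\mathrm c}(L)\ge\frac{e^{-(2(1-t+\eta)+o(1))T_n}}{N_n\sqrt L}-O(n^{-c}).$$

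Since $T_n=o(\log n)$, the errors are negligible. Now let $\eta\downarrow0$.

**Full attention.** By exchangeability, $\mathbf 1\{I_\ell=J_\ell\}$ is a two-state Markov chain. By decoupling, its merging and separation probabilities are

$$p=\alpha^2\chi_n+O(n^{-c}),\qquad \delta=\delta_n+O(n^{-c}).$$

The Cauchy–Schwarz inequality for two rows of $\widetilde W$ gives $p\le1-\delta$. Solving the two-state recursion,

$$R_n^{\mathrm f}(L)=p\sum_{s<L}(1-p-\delta)^s+\frac{(1-p-\delta)^L}n\asymp p\min\Big\{L,\frac1{p+\delta}\Big\}.\tag{12}$$

In both regimes $p=n^{-o(1)}$, so the polynomial errors are negligible in $p$ and in $p+\delta$. Lemma 6 now gives both claims. ∎

## Appendix D. Proofs for hardmax stacks

Here $\alpha=\beta=\rho_i=1$, so a zero gap is absorbing. The identity in (12) becomes

$$R_n^{\mathrm f}(L)=1-(1-1/n)(1-p)^L,\qquad p=\chi_n+O(n^{-c}).\tag{13}$$

### D.1 Rank one

Let $2\le i\le j$. Two decoupled rows agree exactly when their queries have the same sign and the relevant extreme of the first $j$ keys lies among the first $i$. Thus $\chi_{ij}=i/(2j)$, as observed in [1]. With (13), this proves the full formula in Theorem 2.

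For the causal formula, put $\mu(0)=1$ and $\mu(D)=e^{-D}/2$ for $D>0$. Then $m(x,y)=\mu(D)$ whenever $x\wedge y>1$. By (5) and Lemma 7, $R_n^{\mathrm c}(L)=1-S_L+O(n^{-c})$.

The density of $P(D,\cdot)$ at zero is $e^{-D}$. By (3),

$$\phi_\ell=\tfrac12\psi_\ell(0)=\tfrac12\binom{2\ell}\ell4^{-\ell}.$$

Substituting in (7) gives

$$\sum_{\ell\ge0}S_\ell z^\ell=\frac2{1-z+\sqrt{1-z}}=\frac2z\big((1-z)^{-1/2}-1\big).$$

Hence $S_L=2\binom{2L+2}{L+1}4^{-L-1}=\binom{2L+1}L4^{-L}$. This proves Theorem 2. ∎

### D.2 The overlap constant in higher rank

Let $r\ge2$. We claim that, whenever $j\to\infty$ and $i/j\to q\in(0,1]$ with $i\le j$,

$$a_j^{r-1}\chi_{ij}\to\omega\kappa_r(q).\tag{14}$$

Write $\chi_{ij}$ as the integral of the conditional overlap against $p_B(u)p_B(v)\,du\,dv$. The density $p_B$ is bounded and continuous. On the hemispheres centered at $u$ and $-u$, use geodesic normal coordinates $s/a_j$ for $v$, with $s\in\mathbb R^{r-1}$. After the factor $a_j^{-(r-1)}$ is removed, the Jacobian is at most one and tends to one.

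For $0\le\vartheta\le\pi/2$, we have $(1-\cos\vartheta)/(1+\cos\vartheta)\ge\vartheta^2/4$. By (Y4), the conditional overlap is therefore at most $e^{-c\|s\|^2}$. It tends to $K_{\|s\|}(q)$ on the first hemisphere and to zero on the second. Dominated convergence proves (14) and shows that $\kappa_r(q)$ is finite.

Since $K_s(q)\le K_s(1)$, the function $\kappa_r$ is continuous. The convergence (14) is thus uniform when $i/j$ is bounded away from zero. Passing to the limit in Lemma 5 gives $q\kappa_r(1)\le\kappa_r(q)\le\sqrt q\,\kappa_r(1)$, so $0<\bar\kappa_r<\infty$. Equations (13) and (14) prove the full limit in Theorem 3.

### D.3 The causal curves before depth $\log n$

Fix $t_0<1$. In this subsection, $\tau$, $f_\ell$ and $g_\ell$ refer to the actual gap $D_\ell$. Identity (6) still holds by (2), now with

$$f_{\ell+1}=\mathbb E[m(x_\ell,y_\ell);\ D_\ell>0].$$

By Lemma 7, $F_n(t):=\mathbb P\{\tau\le t\lambda\}$ differs from $R_n^{\mathrm c}(\lfloor t\lambda\rfloor)$ by $O(n^{-c})$ for $t\le t_0$.

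Let $\ell\le t_0\lambda$. By (1), both logarithmic positions lie within $\lambda^{2/3}$ of $\lambda-\ell$, except with probability $Ce^{-c\lambda^{1/3}}$. For such positions and $D>0$, the quantity

$$(2(\lambda-\ell))^{(r-1)/2}\,m(x,y)$$

is at most $Ce^{-D/2}$, by Lemmas 5 and 6. By (14), it converges to $\omega\kappa_r(e^{-D})$, uniformly for bounded $D$.

Put $e_\ell=\int_0^\infty\psi_\ell(D)\kappa_r(e^{-D})\,dD$. By (4), $e_\ell\sim\bar\kappa_r/\sqrt{\pi\ell}$. We integrate the preceding approximation against $g_\ell\le C/\sqrt{\ell+1}$ and substitute (6). Uniformly in $\ell\le t_0\lambda$, this gives

$$f_{\ell+1}=\frac\omega{(2(\lambda-\ell))^{(r-1)/2}}\Big[e_\ell-\sum_{s=1}^\ell f_se_{\ell-s}+\frac{o(1)}{\sqrt{\ell+1}}\Big].\tag{15}$$

**Rank at least three.** Equation (15) implies $f_s\le C\lambda^{-(r-1)/2}s^{-1/2}$. The convolution in (15) is therefore $O(\lambda^{-(r-1)/2})$. For $r\ge3$ this is $o(1)/\sqrt{\ell+1}$. Summing the remaining term over $\ell<\lfloor t\lambda\rfloor$ gives a Riemann sum for the integral in part 2 of Theorem 3.

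**Rank two.** Now the convolution contributes to the limit. Uniformly over integers $0\le s\le t\lambda$ and $t\le t_0$, with $v=s/\lambda$,

$$\sum_{s\le\ell<\lfloor t\lambda\rfloor}\frac{\omega e_{\ell-s}}{\sqrt{2(\lambda-\ell)}}=\frac\theta\pi\int_v^t\frac{du}{\sqrt{(u-v)(1-u)}}+o(1)=\theta\,\mathbb P\Big\{v\le1-\frac{1-t}{\zeta_1}\Big\}+o(1).$$

The first equality is uniform because the terms with $\ell-s\le\epsilon\lambda$ contribute $O(\sqrt\epsilon)+o(1)$. The second is the substitution $\zeta=(1-u)/(1-v)$.

Extend bounded measurable functions on $[0,t_0]$ by zero to negative arguments, and define

$$(\mathcal Ag)(t)=\mathbb E\,g\big(1-(1-t)/\zeta_1\big).$$

Summing (15) and exchanging the two sums gives, in supremum norm,

$$F_n=\theta\mathcal A\mathbf 1-\theta\mathcal AF_n+o(1).$$

Iteration gives $\mathcal A^k\mathbf 1(t)=\mathbb P\{\zeta_1\cdots\zeta_k\ge1-t\}$. By Markov's inequality, $\|\mathcal A^k\|\le(1-t_0)^{-b}(\mathbb E\zeta_1^b)^k$ for every $b>0$. Choose $b$ so that $\theta\,\mathbb E\zeta_1^b<1$. Then the Neumann series for $(I+\theta\mathcal A)^{-1}$ converges, and $F_n$ tends uniformly to the series $F$ in Theorem 3.

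As $t_0$ is arbitrary, $F$ is nondecreasing and bounded by one on $[0,1)$, and it satisfies $F=\theta\mathcal A(\mathbf 1-F)$ there. Let $t\uparrow1$. Bounded convergence gives $F(1-)=\theta(1-F(1-))$, which proves part 1.

### D.4 Arrival at the first token

A single lineage at $i\ge2$ stays with probability $s_i=\mathbb EW_{ii}$. Otherwise, by exchangeability of the earlier keys, it moves to a uniform index in $[i-1]$. By (Y1), $s_i\le Ci^{-c}$. Key 1 beats key $i$ whenever its projection on the score direction exceeds $\|G_i\|$. Hence $1-s_i$ is bounded below by a positive constant.

Start the lineage at $m$. The indices below $m$ that it visits have the law of the record times of an i.i.d. continuous sequence of length $m-1$. Each $k<m$ is thus visited independently with probability $1/k$. The number of jumps has mean $\log m+O(1)$ and variance at most its mean. The expected number of steps without a jump is at most $C+C\sum_kk^{-1-c}<\infty$. The time $A$ to reach token 1 therefore satisfies

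$$\mathbb E|A-\log m|\le C\sqrt{1+\log m}.\tag{16}$$

For $t>1$, both lineages are at token 1 by depth $t\lambda$ with probability tending to one. This completes the proof of Theorem 3. ∎

**Proof of Theorem 4.** Let $E$ be the event that the first meeting is away from token 1. Fix $0<\eta<1/2$ and put $L=\lfloor(1-\eta)\lambda\rfloor$. With probability tending to one, the coupling of Lemma 7 succeeds and $I_L,J_L\in[n^{\eta/2},n^{2\eta}]$. We work on this event, on which $I_L=J_L$ implies $E$.

Let $A_I,A_J$ be the numbers of further steps that the two lineages need to reach token 1. On $E\cap\{I_L\ne J_L\}$ they arrive together, so $A_I=A_J$. By (16) and Markov's inequality,

$$|A_I-\log I_L|+|A_J-\log J_L|\le\eta^{1/4}\sqrt\lambda,$$

except with probability $C\eta^{1/4}+o(1)$. Outside this exceptional event, $E\cap\{I_L\ne J_L\}$ forces

$$0<D_L\le\eta^{1/4}\sqrt\lambda+1 .$$

By (4) and (6), the last event has probability at most $C\eta^{1/4}+o(1)$. Consequently

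$$\limsup_{n\to\infty}\big|\mathbb P(E)-R_n^{\mathrm c}(L)\big|\le C\eta^{1/4},$$

where $C$ does not depend on $\eta$. By Theorems 2 and 3, $R_n^{\mathrm c}(L)$ tends to $1$, $F(1-\eta)$ or $0$ according as $r=1$, $r=2$ or $r\ge3$. Letting $\eta\downarrow0$ proves the theorem. ∎
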